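# A SHORT PROOF OF THE LIMIT LAW FOR PRE-VALIDATION

Claude

*Autonomous unpublished manuscript*

When a leave-one-out pre-validated predictor is entered in a linear regression next to external predictors, its $t$-statistic has a nonnormal limit under the null hypothesis. Höfling and Tibshirani (2008) derived this limit by matrix expansions and block inversion. We give a shorter proof. Exchanging the response with the pre-validated predictor leaves the $t$-statistic unchanged and produces a regression whose design has independent standard normal entries. The law of large numbers and the theorems of Chebyshev and Slutsky then suffice. The proof also shows that the published formula lacks a constant factor. The correct limit is $\sqrt v\,(C-p)/\sqrt C+\sqrt{1-v}\,G$, where $C\sim\chi^2_p$ and $G\sim N(0,1)$ are independent and $v$ is the fraction of the response variance that the external predictors leave unexplained.

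**1. Introduction.** Suppose that a prediction rule has been trained on some data, and that the same data must be used to decide whether it adds anything to established predictors. Pre-validation [Tibshirani and Efron (2002)] predicts each case from a rule trained without it, and then tests these predictions as one covariate in a regression. Höfling and Tibshirani (2008), henceforth HT, showed that the usual $t$-test for this covariate does not have its nominal level, even in large samples. Their main result, Theorem 2 of their paper, gives the limiting null distribution in a Gaussian linear model. Their Theorem 1 is the special case without external predictors.

HT expand the numerator and denominator of the estimated coefficient by means of a singular value decomposition. To include external predictors, they invert a block matrix and find separate limits for the coefficient, its variance factor and the residual variance. The closest later work is Shang, Chatterjee, Hastie and Tibshirani (2025), which allows ridge regression and dependence between the two sets of predictors. Their model is different, with external coefficients of order $n^{-1/2}$. They recover the limit in HT's Theorem 1, and quote the formula of Theorem 2 without rederiving it. We know of no other proof of that theorem.

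Our proof has two steps. The first keeps HT's two leading terms and controls every remainder by one number, the sum of the squared leverages. The second reverses the regression, which gives an exact formula for $t$ from which the limit can be read off. Neither the expansions nor the block inverse are needed, and the joint convergence in the second step follows from exact independence.

The tools are classical. The reversal rests on the symmetry of the partial correlation [see Fisher (1924) and Frisch and Waugh (1933)]. Holding the response fixed and using the randomness of the regressors is also a known device [see, e.g., Dümbgen and Davies (2018)]. A limit of similar shape to ours, a nonnormal variable plus independent normal noise, was found by He and Yan (2026) for cross-fitted tests of treatment effect heterogeneity.

Section 2 fixes the model. Section 3 states the theorems and explains the correction to HT's formula, and Section 4 discusses the scope of the argument. The Appendix contains complete proofs.

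**2. Pre-validation.** We use the null model of HT, Section 4. Fix integers $p\ge1$ and $e\ge0$ and numbers $\sigma_1,\ldots,\sigma_e>0$. Let the entries of the $n\times p$ matrix $X$ and of the vectors $y,g_1,\ldots,g_e\in\mathbb R^n$ all be independent $N(0,1)$ variables. The response is $y$, the internal predictors are the columns of $X$, and the external predictors are the columns

$$Z_k=y+\sigma_kg_k,\qquad k=1,\ldots,e,$$

of a matrix $Z$. Leave-one-out pre-validation has two stages:

1. For each $i$, regress $y$ on $X$ without case $i$, and let $\tilde y_i$ be the resulting prediction for that case.
2. Regress $y$ on $(\tilde y,Z)$. Let $\hat\sigma^2$ be the residual sum of squares divided by $m=n-e-1$, and let $t$ be the usual $t$-statistic for the coefficient of $\tilde y$.

Write $H=X(X^TX)^{-1}X^T$, and let $D$ be the diagonal matrix of the leverages $d_i=H_{ii}$. The standard leave-one-out identity is

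$$\tilde y=Hy-Dy+D\tilde y.\tag{1}$$

To verify it, argue as in Craven and Wahba (1979). If $y_i$ is replaced by $\tilde y_i$, the fit without case $i$ has zero residual at that case, so it is also the fit to all $n$ cases. Hence $\tilde y_i=(Hy)_i+d_i(\tilde y_i-y_i)$.

Throughout, $n>\max(p,e+1)$, and then all the regressions below are nondegenerate almost surely. Indeed, every leave-one-out design has full rank, so every $d_i<1$ and the nonzero projection $H$ is not diagonal. The matrix $(I-D)^{-1}(H-D)$, which maps $y$ to $\tilde y$, is thus nonzero with zero diagonal, and $y$ is almost surely not one of its eigenvectors. It follows that $y,\tilde y,g_1,\ldots,g_e$ are almost surely linearly independent.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. All limits are taken as $n\to\infty$.

**3. Analytical results on the null distribution.**

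3.1. *No external predictors.* The pre-validated predictor affects the limit only through the component of $y$ in its direction,

$$T_n=\frac{y^T\tilde y}{\|\tilde y\|}.$$

THEOREM 1. *In the model of Section 2,*

$$T_n\xrightarrow{d}T:=\frac{C-p}{\sqrt C},\qquad C\sim\chi^2_p.$$

*If $e=0$, then $t$ has the same limit.*

PROOF. See Appendix A.1. □

3.2. *External predictors related to the response.* Put

$$v=\Bigl(1+\sum_{k=1}^e\sigma_k^{-2}\Bigr)^{-1}.$$

THEOREM 2. *In the model of Section 2, $\hat\sigma^2\xrightarrow{P}v$ and*

$$t\xrightarrow{d}\sqrt v\,\frac{C-p}{\sqrt C}+\sqrt{1-v}\;G,\tag{2}$$

*where $C\sim\chi^2_p$ and $G\sim N(0,1)$ are independent.*

PROOF. See Appendix A.2. □

3.3. *Comparison with the published formula.* Let $\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_e^2)$ and $\mathbf 1=(1,\ldots,1)^T\in\mathbb R^e$. HT give the limit of $t$ as

$$L=\frac{N^TN-p}{\sqrt{N^TN}}-\frac{N^TA(\mathbf 1\mathbf 1^T+\Sigma)^{-1}\mathbf 1}{\sqrt{N^TN}\,\bigl(1-\mathbf 1^T(\mathbf 1\mathbf 1^T+\Sigma)^{-1}\mathbf 1\bigr)}.$$

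Here $N\sim N(0,I_p)$ and the columns $A_k\sim N(0,\sigma_k^2I_p)$ of $A$ are independent, as in their derivation.

COROLLARY 1. *We have $t\xrightarrow{d}\sqrt v\,L$ and $t/\hat\sigma\xrightarrow{d}L$. If $e\ge1$, then $t$ does not converge in distribution to $L$.*

PROOF. See Appendix A.3. □

The discrepancy comes from a missing square root. At the end of HT's Appendix A.2, the residual mean square is denoted by $\hat\sigma$ and is used in the standard error in place of its root. The statistic analyzed there is therefore our $t/\hat\sigma$. Corollary 1 covers both readings: it proves the printed formula for that statistic, and the corrected formula for the usual $t$-statistic.

HT's simulations provide a check, which plays no part in the proofs. Take $p=5$, $e=1$ and $\sigma_1=1$. Numerical integration shows that the one-sided test of nominal level $0.05$ has limiting level about $0.055$ under (2), while $L$ would give about $0.12$. The leave-one-out entries of HT's Table 6 for this case are $0.083$, $0.067$ and $0.060$ at $n=10$, $20$ and $50$.

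**4. Discussion.** Formula (2) shows that the external predictors dilute the nonnormal variable $T$ with independent normal noise. If they carry little information, then $v$ is near 1 and the limit is close to that of Theorem 1. If one of them is very accurate, then $v$ is near 0 and the limit is close to standard normal.

Each step of the proof uses less than the full model. Apart from nondegeneracy, Appendix A.1 needs only that $X$ is independent of $y$ and that $\sum_id_i^2\to0$ in probability. Appendix A.2 needs only that $\tilde y$ is computed from $(X,y)$, is almost surely not a multiple of $y$, and that $T_n$ has a limit in distribution. Thus, for any prediction rule with these properties, the effect of the external predictors is to replace that limit $T$ by $\sqrt v\,T+\sqrt{1-v}\,G$. Finding $T$ for other rules, such as the lasso, is a separate problem that we do not treat.

## APPENDIX: PROOFS

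**A.1. Case without external predictors.**

PROOF OF THEOREM 1. Let $\tau=\sum_id_i^2$, and let $x_i^T$ be the $i$th row of $X$. Since $d_i=x_i^T(X^TX)^{-1}x_i$, the law of large numbers gives

$$\|D\|^2\le\tau\le\frac1n\,\bigl\|(X^TX/n)^{-1}\bigr\|^2\cdot\frac1n\sum_{i=1}^n\|x_i\|^4\xrightarrow{P}0.$$

Given $X$, the vector $y$ is standard normal and $H$ is a projection of rank $p=\sum_id_i$. Hence $C_n:=y^THy=\|Hy\|^2$ is exactly $\chi_p^2$, and

$$E\bigl(\|Dy\|^2\mid X\bigr)=\tau,\qquad E\bigl((y^TDy-p)^2\mid X\bigr)=2\tau.$$

By Chebyshev's inequality given $X$, we get $\|Dy\|\xrightarrow{P}0$ and $y^TDy\xrightarrow{P}p$.

By (1), $\|\tilde y\|\le(\|Hy\|+\|Dy\|)/(1-\|D\|)=O_P(1)$. So $\|D\tilde y\|$ and $y^TD\tilde y=(Dy)^T\tilde y$ also tend to 0 in probability. Taking the norm of (1), and then its inner product with $y$, we obtain

$$\|\tilde y\|=\sqrt{C_n}+o_P(1),\qquad y^T\tilde y=C_n-p+o_P(1).$$

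The law of $C_n$ is fixed and has no atom at 0, so $T_n\xrightarrow{d}T$. If $e=0$, then $t=T_n/\hat\sigma$ with $\hat\sigma^2=(\|y\|^2-T_n^2)/(n-1)\xrightarrow{P}1$. □

**A.2. Case with external predictors.** A least squares coefficient is a linear form in the response. We call the squared norm of this form its *variance factor*. The squared standard error is the variance factor times the residual mean square.

PROOF OF THEOREM 2. Let $Q$ be the projection onto the orthogonal complement of the columns of $Z$, and let $r$ be the cosine of the angle between $Qy$ and $Q\tilde y$. In the regression of $y$ on $(\tilde y,Z)$, the coefficient of $\tilde y$ is $(Q\tilde y)^Ty/\|Q\tilde y\|^2$, its variance factor is $\|Q\tilde y\|^{-2}$, and the residual sum of squares is $(1-r^2)\|Qy\|^2$. Therefore

$$t=\frac{\sqrt m\;r}{\sqrt{1-r^2}},\qquad\hat\sigma^2=\frac{\|Qy\|^2}{m+t^2}.\tag{3}$$

The cosine $r$ is symmetric in $y$ and $\tilde y$ and does not depend on their lengths. So *$t$ is also the $t$-statistic of $y$ in the regression of the unit vector $u=\tilde y/\|\tilde y\|$ on $(y,Z)$.*

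We fit this reversed regression in the basis $W=(y,g_1,\ldots,g_e)$, which spans the same space as $(y,Z)$. Put

$$S=W^TW/n,\qquad\xi=W^Tu,\qquad c=(1,-\sigma_1^{-1},\ldots,-\sigma_e^{-1})^T.$$

The fitted vector is $W\hat\theta$ with $\hat\theta=S^{-1}\xi/n$, and the residual sum of squares is $1-\xi^TS^{-1}\xi/n$. Since $g_k=(Z_k-y)/\sigma_k$, the coefficient of $y$ in the basis $(y,Z)$ is $c^T\hat\theta$. Its variance factor is thus

$$\|Qy\|^{-2}=c^TS^{-1}c/n,\tag{4}$$

and we have the exact formula

$$t=\frac{c^TS^{-1}\xi}{\sqrt{c^TS^{-1}c}}\;\sqrt{\frac{m}{n-\xi^TS^{-1}\xi}}.\tag{5}$$

The entries of $W$ are independent $N(0,1)$ variables, so $S\xrightarrow{P}I$. Next, $\xi=(T_n,g_1^Tu,\ldots,g_e^Tu)^T$. Given $(X,y)$, both $T_n$ and the unit vector $u$ are fixed. The last $e$ coordinates of $\xi$ are therefore independent $N(0,1)$ variables, independent of $T_n$, for every $n$. By Theorem 1, $\xi\xrightarrow{d}(T,G_1,\ldots,G_e)^T$, with independent coordinates and $G_k\sim N(0,1)$. As $c^Tc=1/v$, Slutsky's theorem applied to (5) yields

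$$t\xrightarrow{d}\sqrt v\,\Bigl(T-\sum_{k=1}^e\frac{G_k}{\sigma_k}\Bigr).\tag{6}$$

The normal term has variance $v\sum_k\sigma_k^{-2}=1-v$, which proves (2). Finally, $\|Qy\|^2/n\xrightarrow{P}v$ by (4), and so $\hat\sigma^2\xrightarrow{P}v$ by (3). □

**A.3. The published form of the limit.**

PROOF OF COROLLARY 1. From $(\mathbf 1\mathbf 1^T+\Sigma)\Sigma^{-1}\mathbf 1=v^{-1}\mathbf 1$ we get

$$(\mathbf 1\mathbf 1^T+\Sigma)^{-1}\mathbf 1=v\,\Sigma^{-1}\mathbf 1,\qquad1-\mathbf 1^T(\mathbf 1\mathbf 1^T+\Sigma)^{-1}\mathbf 1=v.$$

Hence

$$L=\frac{\|N\|^2-p}{\|N\|}-\sum_{k=1}^e\frac1{\sigma_k}\cdot\frac{N^TA_k}{\sigma_k\|N\|}.$$

Given $N$, the ratios $N^TA_k/(\sigma_k\|N\|)$ are independent $N(0,1)$ variables. Thus $L$ has the law of the bracket in (6), and $t\xrightarrow{d}\sqrt v\,L$. Since $\hat\sigma\xrightarrow{P}\sqrt v$, also $t/\hat\sigma\xrightarrow{d}L$.

If $e\ge1$, then $v<1$. If $\sqrt v\,L$ had the same law as $L$, so would $v^{j/2}L$ for every $j\ge1$. This would force $L=0$ almost surely, which is false. □
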